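# From Ratios to Temperatures: Optimal Variational Inference for Probabilistic Integer Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic integer submodular models are Gibbs distributions over multisets, with a submodular energy on $\{0,\dots,k-1\}^n$. Existing inference algorithms approximate their evidence lower bound (ELBO) within a ratio, and may therefore lose a constant fraction of the entropy. In this work, we require the ELBO to reach the *exact* log-partition function of the same model at a higher temperature. We determine the necessary temperature factor up to constants for non-negative energies, assuming neither monotonicity nor diminishing returns. First, we show that the factor of the best mean-field distribution is $\Theta(\log k/\log\log k)$ in the worst case, independently of $n$. Then, we give a polynomial-time algorithm with factor $O(\log\min\{n,k\})$, which performs mean-field inference on random multisets of candidate levels. Finally, we prove that no algorithm making at most $2^{n^{1/3}}$ queries improves this factor by more than a constant.

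## 1. Introduction

Submodular functions express diversity, coverage and repulsion, and they can be maximized up to constant factors. Djolonga and Krause (2014) proposed using them for Bayesian inference, through distributions $p(x)\propto e^{f(x)}$. The partition function of such a model is intractable in general. Variational inference replaces its logarithm by a lower bound, the *ELBO*, which is the expected energy of a tractable distribution plus its entropy.

Sahin, Bian, Buhmann and Krause (2020) carried this program from sets to multisets. They introduced *Probabilistic Integer Submodular Models* (PISMs) and the *Generalized Multilinear Extension* (GME). They showed that the mean-field ELBO has diminishing returns even if $f$ does not, so that it can be maximized within a ratio of $1/e$.

This leaves open how well the model itself can be approximated. The ratio refers to the best mean-field value and not to the partition function. It also applies to the entropy, so the uniform distribution already meets the guarantee whenever $0\le f\le(e-1)\,n\log k$.

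We use a benchmark that keeps all of the entropy. A distribution has *temperature factor* $\Lambda$ if its ELBO is at least $\log\sum_x e^{f(x)/\Lambda}$. No additive error is allowed. We make four contributions:

1. We determine the worst-case accuracy of the mean-field ELBO (Theorem 1).
2. We reduce inference to maximizing the energy minus random unary costs. The reduction loses only a constant in temperature (Theorem 2).
3. We obtain a polynomial-time algorithm with factor $O(\log\min\{n,k\})$ (Theorem 3).
4. We prove a matching query lower bound, which holds for all algorithms, variational or not (Theorem 4).

| | Sets ($k=2$) | Multisets |
|---|---|---|
| Best mean-field distribution | $\Theta(1)$ | $\Theta(\log k/\log\log k)$ |
| Best polynomial-time method | $\Theta(1)$ | $\Theta(\log\min\{n,k\})$ |

*Table 1. Worst-case temperature factors for non-negative submodular energies.*

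## 2. Problem Setting

Let $\mathcal X=\{0,\dots,k-1\}^n$ with $k\ge2$. Throughout, $f:\mathcal X\to\mathbb R_{\ge0}$ is *submodular*:
$$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y).$$
Equivalently, the gain from raising one coordinate is non-increasing in the other coordinates. Algorithms access $f$ through a value oracle and use exact real arithmetic. We do not optimize constants.

The model is proportional to $\mu(x)e^{f(x)}$, where the prior $\mu=\prod_i\mu_i$ has full support. Put $\kappa=1/\min_{i,j}\mu_i(j)$. The PISMs of Sahin et al. have a uniform prior, so that $\kappa=k$. A general prior encodes arbitrary unary potentials, such as the likelihood of noisy observations. Define
$$\mathrm{ELBO}(q)=\mathbb E_qf-\mathrm{KL}(q\|\mu),\qquad \Phi(\alpha)=\log\mathbb E_\mu e^{\alpha f}.$$
For a uniform prior, both differ from the quantities in the introduction by the same constant $n\log k$. For a product distribution $\rho$, the GME is $F(\rho)=\mathbb E_\rho f$.

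The Gibbs variational principle states that
$$\Phi(\alpha)=\max_p\ \{\alpha\,\mathbb E_pf-\mathrm{KL}(p\|\mu)\},\tag{1}$$
where $p$ ranges over all distributions. In particular, $\mathrm{ELBO}(q)\le\Phi(1)$. The function $\Phi$ is convex and non-decreasing, with $\Phi(0)=0$ and $\Phi(\alpha)\ge\alpha F(\mu)$.

A number has *temperature factor* $\Lambda$ if it lies in $[\Phi(1/\Lambda),\Phi(1)]$. A distribution has this factor if its ELBO does.

We use two structural facts repeatedly. All lemmas are proved in Appendix A.

**Lemma 1 (domination).** *Let $\rho,\sigma$ be product distributions and $\theta\in[0,1]$. If $\rho_i\ge\theta\sigma_i$ for all $i$, then $F(\rho)\ge\theta^2F(\sigma)$. In particular, $\max f\le\kappa^2F(\mu)$.*

A *split* is a partition $(U,V)$ of the coordinates. Its *envelope* is
$$g(x)=\min\{f(y):y_U\ge x_U,\ y_V\le x_V\}.$$
A product of chains can be represented as a ring family of sets, over which submodular minimization takes strongly polynomial time (Schrijver, 2000). Hence $g$ can be evaluated in time $\mathrm{poly}(n,k)$.

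**Lemma 2 (envelope).** *The envelope is submodular, non-decreasing in $x_U$ and non-increasing in $x_V$, and $0\le g\le f$. If $x_U\ge z_U$ and $x_V\le z_V$, then*
$$f(x)\le g(x)+f(x_U,z_V)+f(z_U,x_V).$$

## 3. The Accuracy of the Mean-Field ELBO

Let $M\ge0$ be the maximum of the ELBO over product distributions. Setting computation aside, we first ask:

*How close is $M$ to the true log-partition function?*

**Theorem 1.** *Let $L=\log\kappa$. Then*
$$M\ \ge\ \Phi\!\left(\frac{\log(1+L)}{444\,L}\right).$$
*Conversely, for the uniform prior, $k\ge10$ and $n\ge2$, there is an energy for which $M\ge\Phi(\alpha)$ with $\alpha\le1$ implies $\alpha\le\log(1+2e^4\log k)/\log k$.*

The proof starts from the following lemma, which says that correlations are harmless when all coordinates move in the same direction.

**Lemma 3.** *Let $X\sim p$ and $Z\sim\mu$ be independent. For every split, both $\mathbb Ef(X_U\vee Z_U,Z_V)$ and $\mathbb Ef(Z_U,X_V\wedge Z_V)$ are at most $18\,(M+\mathrm{KL}(p\|\mu))$.*

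**Proof of Theorem 1.** Fix $p$, and put $\Delta=\mathrm{KL}(p\|\mu)$ and $\eta=\log(1+L)/L\le1$. By (1), it suffices to prove that $\mathbb E_pf\le444(M+\Delta)/\eta$.

*Passing to the envelope.* Take $X,Z$ as in Lemma 3, and let $X'=(X_U\vee Z_U,\,X_V\wedge Z_V)$. Suppose the split is uniformly random. Given $X$ and $Z$, the coordinates of $X'$ are then independent, and each equals $X_i$ with probability at least $1/2$. By Lemma 1, we can fix a split with $\mathbb Ef(X)\le4\,\mathbb Ef(X')$. Lemmas 2 and 3 give
$$\mathbb Ef(X')\le\mathbb Eg(X')+36(M+\Delta).\tag{2}$$

*Deleting influential coordinates.* To *delete* a coordinate is to set it to $0$ if it lies in $U$, and to $k-1$ if it lies in $V$. Deletion cannot increase $g$. Write $x\setminus I$ for the result of deleting the coordinates in $I$, and define
$$h_U(x)=\min_{I\subseteq U}\{g(x\setminus I)+L|I|\},\qquad h_V(x)=\min_{J\subseteq V}\{g(x\setminus J)+L|J|\}.$$
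Let $I,J$ attain these minima, and let $x^\circ$ be $x$ with all coordinates outside $I\cup J$ deleted.

With one side fixed, $g$ is a non-negative submodular function of the set of retained coordinates on the other side. It is therefore subadditive in that set. Applying this on $U$ and then on $V$, and using monotonicity, we get
$$g(x)\le g(x\setminus I)+g(x\setminus J)+g(x^\circ).$$
Let $\rho$ fix the coordinates in $I\cup J$ to their values in $x$ and follow $\mu$ elsewhere. Every point in its support is feasible in the definition of $g(x^\circ)$. Hence $g(x^\circ)\le F(\rho)\le M+L(|I|+|J|)$, and so
$$g(x)\le h_U(x)+h_V(x)+M\qquad\text{for all }x.\tag{3}$$

*Concentration.* We use the self-bounding inequality (Boucheron et al., 2013, Theorem 6.12). Let $h\ge0$ be a function of independent variables. Suppose there are functions $h_i$, not depending on the $i$-th variable, with $0\le h-h_i\le L$ and $\sum_i(h-h_i)\le h$. Then
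$$\log\mathbb Ee^{\eta h}\le\frac{e^{\eta L}-1}{L}\,\mathbb Eh,$$
and the right side equals $\mathbb Eh$ for our $\eta$.

Fix $x$, and let $\gamma(S)$ be the value of $g$ after deleting $U\setminus S$. The value of $h_U$ after the same deletion is
$$\min_{S'\subseteq S}\{\gamma(S')+L|S\setminus S'|\}.$$
This function of $S$ is non-negative and has marginal gains in $[0,L]$. Taking unions and intersections of minimizers shows that it is submodular. Thus, for each fixed $x_V$, the function $h_U$ is self-bounding with $h_i(x)=h_U(x\setminus\{i\})$.

Now condition on $(X_V,Z_V)$ and apply the Gibbs principle to the conditional law of $X_U$. Averaging, the chain rule for KL gives
$$\eta\,\mathbb Eh_U(X_U,X'_V)\le\Delta+\mathbb Eh_U(Z_U,X'_V).$$
Since $h_U\le f$, the last expectation is at most $18(M+\Delta)$ by Lemma 3.

Deleting the union of the two optimal sets, and using that $g$ is monotone, submodular and non-negative, shows that
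$$h_U(X')\le h_U(X_U,X'_V)+h_U(Z_U,X'_V).$$
Therefore $\mathbb Eh_U(X')\le37(M+\Delta)/\eta$. By symmetry, the same holds for $h_V$. Together with (2) and (3), this gives
$$\mathbb E_pf\le4\,(36+1+74)(M+\Delta)/\eta=444(M+\Delta)/\eta.$$

*Tightness.* Take $f(x)=(\log k)\,\mathbf 1[x_1=k-1,\ x_2=0]$. Suppose a product distribution gives the two events probabilities $a$ and $b$. Its ELBO is at most $\ell(a)+\ell(b)$, where
$$\ell(a)=\tfrac12a^2\log k-\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(1/k)\big).$$
For $a\in[e^2/k,1]$, the divergence is at least
$$a(\log(ak)-1)\ge\tfrac a2\log(ak)\ge\tfrac12a^2\log k.$$
The last step holds because $\log(ak)-a\log k$ is concave and is non-negative at both endpoints. So $\ell\le0$ on this interval, and $M\le e^4k^{-2}\log k$. On the other hand,
$$\Phi(\alpha)=\log\big(1+k^{-2}(k^\alpha-1)\big)\ge\tfrac12k^{-2}(k^\alpha-1)$$
for $0\le\alpha\le1$. Comparing the two bounds proves the claim. ∎

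## 4. Variational Inference with Random Multisets

Theorem 1 does not tell us how to find a good distribution. For this we replace the prior by a random empirical version of itself.

Let $r_0=\lceil\log_2\kappa\rceil$. Independently for each coordinate $i$, draw $z_i\sim\mu_i$. For $1\le r<r_0$, also draw a multiset $C_{ir}$ of $2^{r+2}$ independent samples from $\mu_i$, with empirical distribution $\hat\mu_{ir}$. Set
$$\omega_i=\tfrac12\delta_{z_i}+\sum_{r=1}^{r_0-1}2^{-r-1}\hat\mu_{ir}+2^{-r_0}\mu_i .$$
Then $\omega=\prod_i\omega_i$ is a random probability distribution with mean $\mu$. It defines the costs
$$c_i(z_i)=0,\qquad c_i(j)=\log\frac1{\omega_i(j)}\quad(j\ne z_i),\qquad c(x)=\sum_ic_i(x_i).\tag{4}$$

Consider any rule, possibly randomized, that selects a point $\hat x$ after seeing $(z,\omega)$. Let $\rho_i=\delta_{\hat x_i}$ if $\hat x_i\ne z_i$, and let $\rho_i=\omega_i$ otherwise. Our variational distribution is the mixture $q=\mathbb E\prod_i\rho_i$. Sampling from it takes one run of the rule.

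**Theorem 2.** *Every rule satisfies*
$$\mathrm{ELBO}(q)\ge\mathbb E\big[f(\hat x)/4-c(\hat x)\big].\tag{5}$$
*Moreover, for $\beta\ge0$, the quantity $P(\beta)=\mathbb E\max_x\{\beta f(x)-c(x)\}$ satisfies*
$$5\,\Phi(\beta/80)\le P(\beta)\le\Phi(4\beta).\tag{6}$$

The lower bound rests on a one-dimensional inequality. Its important feature is that only four candidates are free of charge, which allows us to apply Lemma 1 to them.

**Lemma 4.** *Let $\nu$ be a distribution on a finite set. For $r=0,1,2,\dots$, let $C_r$ consist of $2^{r+2}$ samples from $\nu$, all independent. Then every real function $\varphi$ satisfies*
$$\log\mathbb E_\nu e^\varphi\le\mathbb E\max_{r\ge0,\ j\in C_r}\{\varphi(j)-r\log2\}.$$

**Proof of Theorem 2.** We have $\rho_i\ge\frac12\delta_{\hat x_i}$, so $F(\rho)\ge f(\hat x)/4$ by Lemma 1. Also $\mathrm{KL}(\rho\|\omega)=c(\hat x)$. Joint convexity of KL gives $\mathrm{KL}(q\|\mu)\le\mathbb E\,c(\hat x)$, which proves (5). Applying (5) to the energy $4\beta f$ and an exact maximizer gives the upper bound in (6).

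For the lower bound, extend the multisets $C_{ir}$ to all $r\ge0$, and generate $z_i$ as a uniformly random member of $C_{i0}$. This does not change the law of $(z,\omega)$. Let
$$d_i(j)=\min\{r\log2:j\in C_{ir}\},\qquad d(x)=\sum_id_i(x_i).$$
Apply Lemma 4 to one coordinate at a time, using $\max\mathbb E\le\mathbb E\max$ at each step. This yields
$$\Phi(\alpha)\le\mathbb E\max_x\{\alpha f(x)-d(x)\}.$$

Let $x^*$ be a maximizer, chosen as a function of the multisets. Define $\tilde x_i=z_i$ if $x_i^*\in C_{i0}$, and $\tilde x_i=x^*_i$ otherwise. Given the multisets, the coordinates of $\tilde x$ are independent, and each equals $x_i^*$ with probability at least $1/4$. By Lemma 1, $\mathbb Ef(\tilde x)\ge\mathbb Ef(x^*)/16$.

If $j\in C_{ir}$ with $r\ge1$, then $\omega_i(j)\ge2^{-2r-3}\ge2^{-5r}$. For $r\ge r_0$ this follows from $\omega_i(j)\ge2^{-2r_0}$. Hence $c(\tilde x)\le5d(x^*)$, and
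$$5\Phi(\alpha)\le\mathbb E[80\alpha f(\tilde x)-c(\tilde x)]\le P(80\alpha).\qquad∎$$

## 5. Algorithms for Approximate Inference

It remains to maximize $f-c$ approximately. The difficulty is that raising one coordinate and lowering another are complementary moves. A combination can be profitable even though no single move is.

**Proposition 1.** *Let $z\in\mathcal X$, let $c_i\ge0$ be any unary costs with $c_i(z_i)=0$, and let $T\ge1$ be an integer. Put $\varepsilon=0$ if $2^T\ge n$, and $\varepsilon=2^{-T}\max f$ otherwise. In time $\mathrm{poly}(n,k,T)$, Algorithm 1 returns a point $\hat x$ whose value $w=f(\hat x)-c(\hat x)$ is non-negative and satisfies*
$$\mathbb Ew\ge\max_x\{f(x)/64-T\,c(x)\}-\varepsilon/16.$$

### 5.1 The Nested Greedy Algorithm

Fix a split with envelope $g$. An *up item* is a pair $(i,j)$ with $i\in U$ and $j>z_i$. A *down item* is a pair with $i\in V$ and $j<z_i$. The item $(i,j)$ costs $c_i(j)$, and $c(S)$ denotes the total cost of a set $S$ of items.

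Let $x(S)$ take, in each coordinate, the level in $S$ farthest from $z_i$, or $z_i$ if there is none. Then $c(x(S))\le c(S)$. Put
$$G(S)=g(x(S)),\qquad G(S'\mid S)=G(S\cup S')-G(S).$$
By Lemma 2, $G$ is non-negative and monotone, and it has the following property:

> (★) The marginal gain of an item is non-increasing in the items of its own type, and non-decreasing in the items of the other type.

For items in different coordinates, (★) is the submodularity of $g$. For items in the same coordinate, it follows from the monotonicity of $g$.

**Algorithm 1 (Nested Greedy).**

1. Draw a uniformly random split, and start a list containing $z$.
2. Set $y^1=y^2=z$. For each $i\in U$ in turn, choose $s\in\{1,2\}$ and $j\ge z_i$ maximizing
$$f(y^s\text{ with coordinate }i\text{ set to }j)-f(y^s)-2c_i(j),$$
and set $y^s_i=j$. Add the final $y^1,y^2$ to the list. Repeat this step from $z$ on $V$, with $j\le z_i$.
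3. For each threshold $\gamma$ that is the cost of some item, do the following using only the items of cost at most $\gamma$.
   - Keep sets $S_0,\dots,S_{T+2}$, which hold up items for even indices and down items for odd indices. The sets $S_{T+1}$ and $S_{T+2}$ contain all items of their type. The others start empty. Write $Q_t=S_t\cup S_{t+1}$.
   - While some $t\le T$ and some item $e$ of the type of $S_t$ satisfy $G(e\mid Q_t)>4c(e)$, insert $e$ into $S_t,S_{t+2},S_{t+4},\dots$
   - Add $x(Q_0),\dots,x(Q_{T+1})$ to the list.
4. Return the listed point with the largest value of $f-c$.

**Proof of Proposition 1.** Each while loop runs at most $(T+1)nk$ times, so the time is polynomial. Since $z$ is listed, $w\ge0$. For now, fix the split and a point $x\ne z$ with $x_U\ge z_U$ and $x_V\le z_V$.

*The one-sided terms.* Let $a=(x_U,z_V)$, and let $\delta_i\ge0$ be the maximum found for $i\in U$ in Step 2. Since $y^1\wedge y^2=z$, submodularity and non-negativity give
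$$f(a)\le f(a\vee y^1)+f(a\vee y^2).$$
Suppose $a_i>y_i^s$. The gain from raising coordinate $i$ of the final $y^s$ to $a_i$ is at most the same gain just after $i$ was processed. At that time, the move from $z_i$ to $a_i$ gained at most $\delta_i+2c_i(a_i)$, and the move from $z_i$ to $y^s_i$ gained at least zero. Hence
$$f(a\vee y^s)\le f(y^s)+\sum_i\delta_i+2c(a).$$
Also $\sum_i\delta_i\le\sum_s(f(y^s)-2c(y^s))$. Therefore
$$f(a)\le\sum_s\big(3f(y^s)-4c(y^s)\big)+4c(a)\le6w+4c(a).\tag{7}$$
The same bound holds for $a=(z_U,x_V)$.

*Telescoping along the chain.* Let $O=\{(i,x_i):x_i\ne z_i\}$. Consider the final sets in the run where $\gamma$ is the largest cost in $O$.

Fix $t\le T$, and write $O=O'\cup O''$, where $O'$ has the type of $S_t$ and $O''$ has the other type. The stopping rule and (★) give $G(O'\mid Q_t)\le4c(x)$. The set $Q_{t+1}$ arises from $Q_t$ by adding items of the type of $O'$. So (★) also gives
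$$G(O''\mid Q_t\cup O')\le G(O''\mid Q_{t+1}\cup O')\le G(O\mid Q_{t+1}).$$
Adding the two bounds, we get $G(O\mid Q_t)\le4c(x)+G(O\mid Q_{t+1})$. Since $O\subseteq Q_{T+1}$,
$$g(x)=G(O)\le G(Q_0)+4(T+1)\,c(x).\tag{8}$$

*Bounding the bottom of the chain.* Let $N_t$ be the set of items whose insertion was triggered at index $t$. Add them to the final $S_{t+1}$ in their order of insertion. By (★), each gains at least as much as it did when it was inserted. Thus $4c(N_t)\le G(Q_t)$.

Put $s_{-1}=w$ and $s_t=s_{t-1}+c(N_t)$. For $0\le t<T$, we have $Q_t\subseteq N_0\cup\dots\cup N_{t+1}$, and $x(Q_t)$ is listed. Hence
$$4(s_t-s_{t-1})\le G(Q_t)\le w+c(Q_t)\le s_{t+1}.$$
In particular, $s_t\ge2s_{t-1}$ implies $s_{t+1}\ge2s_t$. There are two cases.

- If $s_1<2s_0$, then also $s_0<2w$. So $G(Q_0)\le s_1\le4w$.
- Otherwise the doubling continues up to index $T$. Then $2^{T-1}s_1\le s_T\le2c(N_T)\le G(Q_{T+1})/2$, so $G(Q_0)\le2^{-T}G(Q_{T+1})$.

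We always have $G(Q_{T+1})\le\max f$. The listed point $x(Q_{T+1})$ costs at most $n\gamma$, so also $G(Q_{T+1})\le w+n\,c(x)$. In both cases, therefore,
$$G(Q_0)\le4w+c(x)+\varepsilon.$$
Combining this with (7), (8) and Lemma 2 gives
$$f(x)\le16w+(4T+9)\,c(x)+\varepsilon,\tag{9}$$
which also holds for $x=z$.

*Averaging over the split.* For an arbitrary $x$, apply (9) to $x'=(x_U\vee z_U,\,x_V\wedge z_V)$. We have $\mathbb E\,c(x')=c(x)/2$, and Lemma 1 gives $\mathbb Ef(x')\ge f(x)/4$. The claim follows because $(4T+9)/32\le T$. ∎

### 5.2 The Inference Guarantee

**Theorem 3.** *Let $T=\lceil\log_2\min\{2n,80\kappa^2\}\rceil$ and $\alpha=1/(20480\,T)$. There is a randomized algorithm that makes $\mathrm{poly}(n,k)$ oracle calls, runs in time $\mathrm{poly}(n,\kappa)$, and outputs a point whose law $q$ satisfies*
$$\mathrm{ELBO}(q)\ \ge\ T\,\Phi(\alpha)\ \ge\ \Phi(\alpha).$$
*With probability at least $0.99$, $O(\kappa^2)$ runs yield a number in $[\Phi(\alpha/4),\Phi(1)]$.*

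**Proof.** Use the construction of Section 4. As the rule, run Algorithm 1 on $f/4$ with the costs (4). Since $80\alpha=1/(256T)$, Theorem 2 and Proposition 1 give
$$\mathrm{ELBO}(q)\ge\mathbb Ew\ge T\,P(80\alpha)-\varepsilon/16\ge5T\,\Phi(\alpha)-\varepsilon/16.$$
If $\varepsilon\neq0$, then $2^T\ge80\kappa^2$ and $\varepsilon=2^{-T}\max f/4$. In that case Lemma 1 gives
$$\varepsilon/16\le F(\mu)/5120=4T\alpha F(\mu)\le4T\,\Phi(\alpha).$$
So $\mathbb Ew\ge T\Phi(\alpha)$, which proves the first claim.

We also have $\mathbb Ew\ge F(\mu)/20480$ and $0\le w\le\kappa^2F(\mu)/4$. By Chebyshev's inequality, the average of $O(\kappa^2)$ independent copies of $w$ is within a factor $2$ of $\mathbb Ew$ with probability at least $0.99$. Half of this average then lies in $[\Phi(\alpha)/4,\Phi(1)]$, and $\Phi(\alpha)/4\ge\Phi(\alpha/4)$ by convexity. ∎

We add three remarks.

1. By (1), $T\Phi(\alpha)=\max_p\{\mathbb E_pf/20480-T\,\mathrm{KL}(p\|\mu)\}$. So the guarantee becomes a constant ratio when the energy dominates the entropy.
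2. In the sampler, only drawing the multisets takes time polynomial in $\kappa$. This step amounts to drawing $O(n\log\kappa)$ multinomial vectors.
3. If $f$ is monotone, then (7) with $V=\emptyset$ gives $f(x)\le f(x\vee z)\le6w+4c(x)$. Step 2 alone then yields a constant temperature factor.

## 6. Extension to Continuous Variables

The factor in Theorem 3 is $O(\log n)$ for every $k$. It is therefore unaffected by refining a grid.

**Corollary 1.** *Let $f\ge0$ be submodular on $[0,1]^n$ and $\ell$-Lipschitz in the sup norm, and let $\mu$ be uniform. For any $\delta>0$, one can sample in time $\mathrm{poly}(n,\ell/\delta)$ from a distribution $q$ with $\mathrm{ELBO}(q)\ge\Phi(\alpha)-2\delta$, where $\alpha=\Omega(1/\log 2n)$.*

**Proof.** Divide each axis into $k=\max\{2,\lceil\ell/\delta\rceil\}$ equal intervals. On each cell, replace $f$ by its value at the lower corner. This gives an integer submodular energy within $\delta$ of $f$. Select a cell by Theorem 3 and sample uniformly inside it. The KL term is unchanged, and the expected energy and $\Phi(\alpha)$ each change by at most $\delta$. ∎

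## 7. A Matching Lower Bound

**Theorem 4.** *Let $\mu$ be uniform, let $N=\min\{n,k\}$ exceed a sufficiently large absolute constant, and let $\alpha=600/\log N$. No randomized algorithm making at most $2^{n^{1/3}}$ queries can do either of the following for every non-negative submodular $f$:*

1. *output a number in $[\Phi(\alpha),\Phi(1)]$ with probability at least $2/3$;*
2. *output a point whose law $q$ satisfies $\mathrm{ELBO}(q)\ge\Phi(\alpha)$.*

The idea is to hide a set of coordinates whose joint reward fades slowly as more coordinates become active. A fixed visible energy can absorb a constant amount of fading at each scale, so the hidden reward can be logarithmically large.

**Proof.** *Construction.* Fix disjoint sets $U,V$ of $m=\lfloor n/2\rfloor$ coordinates each. Put
$$S=N^{1/4},\qquad\tau=S^{-1/2},\qquad K=\lceil m/S^2\rceil\le2m/S^2.$$
Let $H$ consist of $K$ uniformly random coordinates from each of $U$ and $V$. For a point $x$, let $A=\{i\in U:x_i=k-1\}$ and $B=\{i\in V:x_i=0\}$, and set
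$$a=\frac{|A|}K,\quad b=\frac{|B|}K,\quad u=\frac{|A\cap H|}K,\quad v=\frac{|B\cap H|}K,\quad s=1+a+b.$$
Define
$$\psi(s)=\begin{cases}\log(S/s)-1+s/S,&s\le S,\\0,&s>S,\end{cases}\qquad
\chi(u,v)=\begin{cases}0,&u,v\le\tau,\\(u-\tau)(v-\tau),&\text{otherwise.}\end{cases}$$
The two energies are $f_0=\frac{K\log k}{12}\Gamma_0$ and $f_H=\frac{K\log k}{12}\Gamma_H$, where
$$\Gamma_0=12\sqrt{(1+a)(1+b)},\qquad\Gamma_H=\Gamma_0+\psi(s)\chi(u,v).$$

*Both energies are non-negative and submodular.* The function $\psi$ is continuously differentiable. On $[1,S)$ it satisfies
$$0\le\psi\le\log S,\qquad-1/s\le\psi'\le0,\qquad\psi''=1/s^2.$$
The function $\chi$ is continuous. Its derivative $\chi_u$ equals $(v-\tau)^+$ for $u<\tau$ and $v-\tau$ for $u>\tau$, and symmetrically for $\chi_v$. So on $[0,1]^2$, the functions $\chi,\chi_u,\chi_v$ take values in $[-\tau,1]$. In the sense of distributions, $\chi_{uu},\chi_{vv}\le0\le\chi_{uv}$. In particular, $\Gamma_H\ge12-\tau\log S\ge0$.

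Adding an element to $A$ moves in the direction $\partial_a$ or $\partial_a+\partial_u$, and similarly for $B$. Suppose $s<S$. The second derivative of $\Gamma_H$ along any two $A$-directions is at most
$$-\frac{3\sqrt{1+b}}{(1+a)^{3/2}}+\frac1{s^2}+\frac{2\tau}s\ \le\ (-3+1+2)\,s^{-3/2}=0,$$
where we used $\tau\le s^{-1/2}$. The same holds for two $B$-directions. Along one direction of each kind, the second derivative is at least
$$\frac3{\sqrt{(1+a)(1+b)}}-\frac\tau{s^2}-\frac2s\ \ge\ \frac{3-1-2}s=0.$$
For $s\ge S$, and for $\Gamma_0$, only the first terms are present.

Integrating gives the same signs for the second differences. Raising a coordinate can only add it to $A$ or remove it from $B$. Hence all mixed second differences of $f_0$ and $f_H$ are non-positive, which is submodularity.

*The partition functions are separated.* Write $\Phi_0$ and $\Phi_H$ for the two log-partition functions. The AM–GM inequality gives $f_0\le K\log k+\frac12(|A|+|B|)\log k$. Since $m/\sqrt k\le K$,
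$$\Phi_0(1)\le K\log k+2m\log(1+k^{-1/2})\le2K\log k.\tag{10}$$
The event $A\cup B=H$ has probability at least $k^{-2K}(1-1/k)^{2m}\ge k^{-3K}$. On this event,
$$\Gamma_H\ge\psi(3)(1-\tau)^2\ge\tfrac12\log S=\tfrac18\log N.$$
Therefore
$$\Phi_H(\alpha)\ge\Big(\frac{\alpha\log N}{96}-3\Big)K\log k\ge3K\log k.\tag{11}$$

*The energies are indistinguishable.* Fix a query $x$. If $s\ge S$, then $f_H(x)=f_0(x)$. Otherwise $|A\cap H|$ is hypergeometric with mean at most $SK^2/m\le2\tau^2K$. Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963), so
$$\Pr_H[u>\tau]\le(2e\tau)^{\tau K}\le2^{-\tau K}.$$
The same holds for $v$, and $\tau K\ge n^{3/8}/3$. If $u,v\le\tau$, the two energies again agree at $x$.

Run the algorithm on $f_0$, counting an output point as one more query. A union bound shows that the run on $f_H$ with the same random bits is identical, except with probability
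$$\zeta\le2\,(2^{n^{1/3}}+1)\,2^{-n^{3/8}/3}=o(1/\log n).$$
By (10) and (11), this rules out the first task.

For the second task, let $q_H$ be the output law on $f_H$. We have $f_H-f_0\le K\log k\log n$ everywhere. The two energies differ at the output with probability at most $\zeta$, averaged over $H$. Applying (1) to $f_0$, we obtain
$$\mathbb E_H\big[\mathbb E_{q_H}f_H-\mathrm{KL}(q_H\|\mu)\big]\le\Phi_0(1)+\zeta K\log k\log n<3K\log k.$$
By (11), the algorithm fails for some $H$. ∎

For $n\ge k$ and $k$ large, Theorems 1 and 4 show that the exact mean-field optimum has a better worst-case factor than any polynomial-time method. In this regime, the limit on accuracy comes from computation and not from the mean-field assumption.

## 8. Related Work

Djolonga and Krause (2014) initiated variational inference for submodular energies. Bian et al. (2019) approximate the mean-field ELBO of set models within $1/2$, and Sahin et al. (2020) obtain $1/e$ for integer models. When the energy dominates the entropy, these ratios have much better constants than ours. Djolonga et al. (2018) approximate the log-partition function within a constant ratio for a subclass of monotone energies on matroids. Additive bounds on the mean-field error are known under low-complexity assumptions (Chatterjee and Dembo, 2016; Eldan, 2018). For supermodular energies, Liu and Yin (2026) give a subexponential-time approximation scheme.

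Guarantees that are exact on a linear term go back to Sviridenko et al. (2017). Mitra et al. (2021) keep a concave term exact when the submodular part is monotone. The closest published results to Proposition 1 are those of Bodek and Feldman (2022) and Qi (2022), which treat non-monotone set functions plus a linear term of arbitrary sign. In both, the coefficient of the submodular part tends to zero as that of the linear term tends to one. Neither treats entropy or integer domains.

Several of our tools have known antecedents. Lemma 1 adapts the sampling lemmas of Feige et al. (2011), and Lemma 3 is a correlation-gap argument in the style of Calinescu et al. (2007). Monotonization and convolution of submodular functions are classical (Lovász, 1983). The proof of Theorem 1 draws on the deletion method (Janson and Ruciński, 2004) and on the link between submodularity and self-bounding functions (Vondrák, 2010).

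Theorem 2 belongs to the perturb-and-MAP approach (Papandreou and Yuille, 2011). Its coordinate-by-coordinate step is due to Hazan and Jaakkola (2012), who use Gumbel noise. Paying for a sample by the logarithm of its rank comes from channel simulation (Harsha et al., 2010), and (5) is an auxiliary-variable bound (Agakov and Barber, 2004). Step 2 of Algorithm 1 adapts the twin greedy method of Han et al. (2020). Theorem 4 uses the standard hidden-set argument for value oracles, as in Feige et al. (2011).

## 9. Conclusion

We determined, up to constants, the temperature factor with which probabilistic integer submodular models admit inference. It is $\Theta(\log k/\log\log k)$ for the mean-field optimum and $\Theta(\log\min\{n,k\})$ for polynomial-time algorithms. Passing from sets to multisets thus carries an unavoidable logarithmic cost. Our algorithm samples from a mixture of product distributions. We leave open whether a single product distribution with factor $O(\log k)$ can be found in polynomial time, and what the sharp constants are.

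## Appendix A. Omitted Proofs

**Proof of Lemma 1.** Let $h$ be a submodular set function on $I$, and let $R$ contain each element independently with probability $1-\theta$. Feige et al. (2011) show that
$$\mathbb Eh(R)\ge\theta h(\emptyset)+(1-\theta)h(I).$$
For $h\ge0$, the right side is at least $\theta h(\emptyset)$.

Write $\rho_i=\theta\sigma_i+(1-\theta)\sigma_i'$, and draw $x\sim\sigma$ and $y\sim\sigma'$ independently. Switching each $x_i$ to $y_i$ with probability $1-\theta$ produces a sample from $\rho$.

Condition on $x,y$, and separate the upward switches from the downward ones. With the switches of one kind fixed, $f$ is a non-negative submodular function of the set of switches of the other kind. Applying the inequality twice bounds the conditional expectation from below by $\theta^2f(x)$. Averaging over $x$ proves the first claim. For the second, take $\rho=\mu$, a point mass $\sigma$, and $\theta=1/\kappa$. ∎

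**Proof of Lemma 2.** Monotonicity and $0\le g\le f$ follow from the definition. If $y,y'$ are minimizers for $x,x'$, then $y\vee y'$ is feasible for $x\vee x'$, and $y\wedge y'$ is feasible for $x\wedge x'$. Hence $g$ is submodular.

Let $y$ be a minimizer for $x$. Submodularity gives
$$f(y_U,x_V)+f(x_U,z_V)\ge f(x)+f(y_U,z_V),$$
$$f(y)+f(z_U,x_V)\ge f(y_U,x_V)+f(z_U,y_V).$$
Add these inequalities and use $f\ge0$. ∎

**Proof of Lemma 3.** Reversing the order of all levels exchanges the two claims, so we prove the first. The function $h(a)=\mathbb Ef(a\vee Z_U,Z_V)$ is non-negative and submodular.

Let $p_i$ be the marginals of $p$. Independently of $X$, draw $Y\sim\prod_{i\in U}p_i$ and a uniformly random subset $I\subseteq U$. Let $R$ equal $Y$ on $I$ and $0$ elsewhere. Let $R'$ equal $Y$ on $I$ and $X$ elsewhere. Lemma 1, applied conditionally on $X$, gives $\mathbb Eh(X_U)\le4\,\mathbb Eh(R')$.

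With $e_i$ the $i$-th unit vector, submodularity gives
$$h(R')\le h(R)+\sum_{i\in U}\mathbf 1[i\notin I]\,\big(h(R+X_ie_i)-h(R)\big).$$
The $i$-th summand has the same expectation as $h(R)-h(R-R_ie_i)$. Indeed, $X_i$ and $Y_i$ have the same law, both are independent of $I$ and of the other coordinates of $R$, and $\Pr[i\in I]=1/2$. By submodularity again,
$$\sum_i\big(h(R)-h(R-R_ie_i)\big)\le h(R)-h(0)\le h(R).$$
Hence $\mathbb Eh(X_U)\le8\,\mathbb Eh(R)=8F(\sigma)$, where $\sigma$ is the law of $(R\vee Z_U,Z_V)$.

This is a product distribution with $\sigma_i\le\mu_i+p_i/2$. Put $\rho_i=(2\mu_i+p_i)/3$, so that $\rho_i\ge\frac23\sigma_i$. By Lemma 1,
$$8F(\sigma)\le18F(\rho)\le18\,(M+\mathrm{KL}(\rho\|\mu)).$$
Convexity of KL and subadditivity of entropy give $\mathrm{KL}(\rho\|\mu)\le\sum_i\mathrm{KL}(p_i\|\mu_i)\le\mathrm{KL}(p\|\mu)$. ∎

**Proof of Lemma 4.** Let $Y$ denote the maximum, and put
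$$\pi(t)=\nu(\varphi>t),\qquad\lambda(y)=\sum_{r\ge0}2^{r+2}\,\pi(y+r\log2).$$
The function $\lambda$ is finite and non-increasing. It vanishes for large $y$ and is at least $4$ for small $y$. Adding a constant to $\varphi$ changes both sides of the claim equally. We may therefore assume that $\lambda(y)\le1$ for $y>0$ and $\lambda(y)\ge1$ for $y<0$. By independence,
$$\Pr[Y\le y]=\prod_{r\ge0}\big(1-\pi(y+r\log2)\big)^{2^{r+2}}.$$

For $y>0$, we have $\Pr[Y>y]\ge1-e^{-\lambda(y)}\ge\lambda(y)/2$. Therefore
$$\int_0^\infty\Pr[Y>y]\,dy\ \ge\ \frac12\int_0^\infty\pi(t)\sum_{r:\,2^r\le e^t}2^{r+2}\,dt\ \ge\ \int_0^\infty e^t\pi(t)\,dt.$$

For $y<0$, choose the integer $j\ge0$ with $j\log2<|y|\le(j+1)\log2$. Since $\lambda(t-\log2)\ge2\lambda(t)$ for all $t$, we get $\lambda(y)\ge2^j\ge j+1\ge|y|/\log2$. Separate one factor with $r=0$ from the product, and use $\pi(y)\le\lambda(y)/4$. This gives
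$$\Pr[Y\le y]\le(1-\pi(y))\,e^{-3\lambda(y)/4}\le(1-\pi(y))\,e^y.$$

Combining the two ranges, we conclude that
$$\mathbb EY\ \ge\ \int_0^\infty e^t\pi(t)\,dt-\int_{-\infty}^0e^t(1-\pi(t))\,dt\ =\ \mathbb E_\nu e^\varphi-1\ \ge\ \log\mathbb E_\nu e^\varphi.\qquad∎$$
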